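\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}

\title[Christoffel Functions on the Cube]{Christoffel Functions of Stationary Kernels on the Cube\\ and the Cost of Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weighted least squares recovers a function on $[0,1]^d$ from random points with density $1/\beta$ once their number exceeds, by a logarithmic factor, the maximum of $\beta$ times the Christoffel function. We compute this quantity for non-periodic functions. Smoothness is described by a Fourier weight which decreases in every coordinate and has a Lipschitz logarithm. This covers isotropic and mixed Sobolev spaces, Gevrey classes, and functions analytic in a strip. At every point of the cube, including faces and corners, the regularized Christoffel function is comparable to the volume of an explicit set of frequencies plus an explicit tail term. The constants depend only on $d$ and the Lipschitz constant.

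For densities with the $A_1$ property on boxes, the same volume gives the number of samples needed by any algorithm that tolerates $L_2$-perturbations of the function, up to logarithmic factors and a constant factor in the accuracy.

We apply this to uniform, Chebyshev, and Jacobi points. On the interval, we show that a linearly growing Christoffel function is compatible with prescribed log-convex error constants for all Sobolev orders exactly under the Denjoy--Carleman condition.
\end{abstract}

\maketitle

\section{Introduction}

We want to recover a function $f$ on $D=[0,1]^d$, not assumed to be periodic, from values
\[
y_i=f(x^i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
at independent random points. The points follow a given source measure $\dd\varrho_S=\dd x/\beta$ with positive density, and the error is measured in $L_2=L_2(D,\dd x)$. For a space $V$ with orthonormal basis $\eta_0,\dots,\eta_{m-1}$, let $N(V,x)=\sum_k|\eta_k(x)|^2$ be its Christoffel function, $N(V)$ the supremum of this function, and $e(f,V)$ the $L_2$-distance from $f$ to $V$. Weighted least squares is stable with probability at least $1-\exp(-t)$ if
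\begin{equation}\label{eq:cond}
10\,\|\beta N(V,\cdot)\|_\infty(\log m+t)\le n ,
\end{equation}
cf.\ \cite{CDL13,CM17,Bartel}. For uniform points on $[0,1]$, Bartel \cite{Bartel} contrasts two choices of $V$. Polynomials converge with every order but have $N(V)=m^2$. The eigenfunctions of the embedding $H^s\to L_2$ for $s=1,2$, cf.\ \cite{AIN12}, have $N(V)\le 6m$ but a limited order. This raises two questions. How large is the left side of \eqref{eq:cond} for a given kind of smoothness and a given source? Can any method manage with fewer samples?

Lower bounds for stable methods are known for analytic functions of one variable and deterministic nodes \cite{PTK11,APS19}, and \cite{AS23} shows that linear oversampling suffices down to a fixed tolerance. For kernel spaces the relevant object is the regularized Christoffel function, or ridge leverage function \cite{Bach17}. Pauwels, Bach, and Vert \cite{PBV18} found its asymptotics at interior points for kernels of isotropic Sobolev type. They left boundary points and product kernels open. For $d=1$, Avron et al.\ \cite{AKM19} gave an upper bound for arbitrary spectral measures, which yields a universal sampling density at the cost of a logarithm. Fourier extension frames are treated in \cite{HH25} under an assumption on their singular functions. At the endpoint of a half-line there is an exact logarithmic integral formula \cite{YJ55}. The spectral factorization behind it extends to half-spaces \cite{HL58}, but in general not to the orthant seen from a corner, cf.\ \cite{Niemi88}.

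We answer both questions for the monotone weights with Lipschitz logarithm described below.
\begin{itemize}
\item We determine the regularized Christoffel function at every point of the cube up to constants. The estimate is not asymptotic, needs no product structure, and is uniform in the weight and in the accuracy.
\item For sources with the $A_1$ property we show that the resulting sample size is necessary for all algorithms that tolerate $L_2$-perturbations, up to logarithms and a constant factor in the accuracy.
\end{itemize}

To state the results, we call a Borel function $w\colon\R^d\to[0,\infty)$ a \emph{monotone weight} if $w\in L_2(\R^d)$ and $w(\xi)\ge w(\xi')$ whenever $|\xi_j|\le|\xi_j'|$ for all $j$. It defines the Hilbert space $H$ of all functions
\[
g(y)=(2\pi)^{-d/2}\int_{\R^d}w(\xi)a(\xi)e^{\ii\xi\cdot y}\dd\xi,\quad y\in D,\qquad \|g\|_H=\min\|a\|_{L_2(\R^d)} .
\]
Its kernel is stationary with spectral density proportional to $w^2$. Let $\sigma_k$ be the singular values of the embedding $H\to L_2$ and $\eta_k$ the $L_2$-normalized eigenfunctions. For an accuracy $\lambda>0$, the \emph{regularized Christoffel function} is
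\begin{equation}\label{eq:N}
N_\lambda(x)=\sup_{0\ne g\in H}\frac{|g(x)|^2}{\|g\|_{L_2}^2+\lambda^2\|g\|_H^2}
=\sum_k\frac{\sigma_k^2}{\sigma_k^2+\lambda^2}|\eta_k(x)|^2 .
\end{equation}
The span $V$ of the $\eta_k$ with $\sigma_k\ge\lambda$ satisfies
\begin{equation}\label{eq:eig}
N(V,x)\le 2N_\lambda(x)\qquad\text{and}\qquad e(g,V)\le\lambda\|g\|_H .
\end{equation}
We put $L=\log_+(w/\lambda)$, where $\log_+u=\log\max\{1,u\}$, and assume
\begin{equation}\label{eq:lip}
|L(\xi)-L(\xi')|\le\kappa\|\xi-\xi'\|_\infty .
\end{equation}
This holds for all $\lambda$ if $\log w$ is Lipschitz. Unless stated otherwise, the constants $c$, $C$, and those in $\asymp$ depend only on $d$ and $\kappa$.

For $x\in D$ let $\delta_j=\min\{x_j,1-x_j\}$. To a frequency $z\in(0,\infty)^d$ we attach a path from $0$ to $z$ and the mean of $L$ along it:
\[
\gamma_j(t)=z_j\min\{1,\,t(1+\delta_jz_j)\},\qquad I_x(z)=\int_0^1L(\gamma(t))\dd t .
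\]
With $|\cdot|$ denoting volume, we set
\begin{gather*}
\Gamma_\lambda(x)=\{z\in(0,\infty)^d: w(z)>\lambda\ \text{ or }\ I_x(z)>1\},\\
m_\lambda=|\{z\in(0,\infty)^d:w(z)>\lambda\}|,\qquad
T_\lambda=\lambda^{-2}\int_{\{w\le\lambda\}}w^2\dd\xi .
\end{gather*}

\begin{theorem}\label{thm:main}
Let $w$ be a monotone weight and $\lambda>0$ such that \eqref{eq:lip} holds. Then, for every $x\in D$,
\[
N_\lambda(x)\asymp|\Gamma_\lambda(x)|+T_\lambda .
\]
The lower bound holds without \eqref{eq:lip}, with a constant depending only on $d$.
\end{theorem}

For the second question, let $\mathcal F_\lambda$ consist of all $f=g+h$ with $\|g\|_H\le1$ and $\|h\|_{L_2}\le\lambda$. As in \cite{AKM19}, the term $h$ is a fixed model error or perturbation. Let $n_\beta(\lambda)$ be the smallest $n$ for which some algorithm, possibly nonlinear and randomized, does the following. For every $f\in\mathcal F_\lambda$, given $(x^i,f(x^i))_{i\le n}$, it returns $\tilde f$ with $\|f-\tilde f\|_{L_2}\le4\lambda$ with probability at least $3/4$.

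\begin{theorem}\label{thm:samples}
Let the assumptions of Theorem~\ref{thm:main} hold, and put
\[
K_\beta(\lambda)=\sup_{x\in D}\beta(x)|\Gamma_\lambda(x)|,\qquad \Lambda=2+|\Gamma_\lambda(0)| .
\]
Then $n_\beta(\lambda)\le CK_\beta(\lambda)\log\Lambda$, and weighted least squares attains this bound. If, in addition,
\begin{equation}\label{eq:A1}
\beta(x)\varrho_S(E)\le C_\beta|E|\quad\text{for all axis-parallel boxes $E\subset D$ and all $x\in E$},
\end{equation}
then there is $B=B(d,\kappa)$ such that
\[
n_\beta(\lambda)\ge \frac{c\,K_\beta(B\lambda)}{C_\beta(\log\Lambda)^{d-1}} .
\]
\end{theorem}

Condition \eqref{eq:A1} is Muckenhoupt's $A_1$ condition on boxes. It holds for densities proportional to $\prod_j\delta_j^{-\vartheta}$ with $0\le\vartheta<1$, which include the uniform density and, up to constants, the Chebyshev density. Two positions of $x$ are extremal, cf.\ Corollary~\ref{cor:extreme}.
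\begin{enumerate}[(i)]
\item At the centre, $|\Gamma_\lambda(x)|\asymp m_\lambda$. Towards the boundary the volume grows at most like $\prod_j\delta_j^{-1/2}$. Hence the Chebyshev density minimizes $K_\beta$ up to a constant, for all our weights at once.
\item At a corner the paths are straight. Let $R(\theta)$ be the length of $\{r>0:w(r\theta)>\lambda\}$. Integrating over the positive part of the unit sphere, we have
\begin{equation}\label{eq:corner}
|\Gamma_\lambda(0)|=\frac1d\int_{\mathbb S^{d-1}_+}\max\Big\{R(\theta),\ \int_0^\infty\log_+\frac{w(r\theta)}{\lambda}\dd r\Big\}^d\dd\theta .
\end{equation}
This is $K_\beta(\lambda)$ for uniform points.
\end{enumerate}
The two examples of \cite{Bartel} now appear as parts of one scale. For small $\lambda$ and uniform points we obtain the following.
\begin{itemize}
\item For mixed smoothness $s\ge1$ we have $K_\beta\asymp s^dm_\lambda$, with constants independent of $s$.
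\item For $w(\xi)=\exp(-(1+\|\xi\|_2)^\alpha)$ with $0<\alpha\le1$ we have $K_\beta\asymp m_\lambda^{1+\alpha}$, with constants depending on $d$ and $\alpha$. So every exponent between linear and quadratic oversampling occurs, and no algorithm for $\mathcal F_\lambda$ improves it.
\end{itemize}
Some limitations remain. We do not track the dependence on $d$, and there is a logarithmic gap in Theorem~\ref{thm:samples}. For a Gaussian kernel of fixed width, $\kappa$ grows as $\lambda\to0$, so our upper bound is not uniform in that limit.

Section~\ref{sec:tools} contains two tools from complex analysis. We prove Theorem~\ref{thm:main} in Section~\ref{sec:christoffel} and Theorem~\ref{thm:samples} in Section~\ref{sec:errors}. The examples and the Denjoy--Carleman criterion follow in Section~\ref{sec:appl}.

\section{Tools from complex analysis}\label{sec:tools}

For a function or a finite complex measure $u$ we write $\hat u(\xi)=\int e^{\ii\xi\cdot y}\dd u(y)$. Since $w$ is even in each variable, reflections of the cube let us assume $x\in[0,1/2]^d$, that is, $\delta_j=x_j$. We do so in all proofs. Inequalities between vectors are meant coordinatewise.

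We use the following classical fact, cf.\ \cite{Koosis}. A bounded holomorphic function $F$ on the upper half-plane satisfies
\begin{equation}\label{eq:jensen}
\log|F(\ii)|\le\int_\R\log|F(\tau)|\dd P(\tau),\qquad \dd P(\tau)=\frac{\dd\tau}{\pi(1+\tau^2)} .
\end{equation}
Restricting to analytic discs is a standard way to use this in several variables, cf.\ \cite{Poletsky}. We choose discs whose boundaries follow the paths $\gamma$. For $z\in(0,\infty)^d$ and $b_j=1+x_jz_j$ put
\[
\zeta_j(z_j,\tau)=\frac{z_jb_j\tau}{1+b_j\tau},\qquad \zeta_j^*(z_j)=\zeta_j(z_j,\ii)=z_j\frac{b_j^2+\ii b_j}{1+b_j^2}.
\]
As a function of $\tau$, each $\zeta_j$ is a M\"obius map of the upper half-plane onto itself. Direct computation gives
\begin{gather}
0<\zeta_j(z_j,\tau)\le\gamma_j(\tau)\ \ (0<\tau\le1),\qquad |\zeta_j^*|\le z_j,\qquad 0\le x_j\operatorname{Im}\zeta_j^*\le1,\label{eq:zeta}\\
\frac{\partial\zeta_j}{\partial z_j}=1-\frac{1+\tau}{(1+b_j\tau)^2}=\frac{\tau(\tau+c_j)}{(\tau+1/b_j)^2},\qquad c_j=\frac{2b_j-1}{b_j^2}\in(0,1].\label{eq:dzeta}
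\end{gather}

\begin{lemma}[Analytic discs]\label{lem:disc}
Let $w$ be a monotone weight and $G\ge0$ a Borel function in $L_2(\R^d)$. There is $G^*\ge0$ on $(0,\infty)^d$ with $\|G^*\|_2\le2^{d/2}\|G\|_2$ and the following property. If $\Phi$ is the Fourier transform of a finite measure on $D-x$, $p,q\in\{0,1\}$, and $|\Phi|\le(p+G)e^{-qL}$ on $\R^d$, then
\[
|\Phi(\zeta^*(z))|\le C_d\,(p+G^*(z))\exp\Big(-\frac{qI_x(z)}{2\pi}\Big)\quad\text{for all }z\in(0,\infty)^d .
\]
\end{lemma}

\begin{proof}
Let $J(z,\tau)=\prod_j|\partial\zeta_j/\partial z_j|$ and
\[
G^*(z)=\int_\R G(\zeta(z,\tau))J(z,\tau)^{1/2}\dd P(\tau).
\]
For $\tau\notin\{0,-1\}$, the map $z_j\mapsto\zeta_j(z_j,\tau)$ is a non-constant rational function of degree at most two, so it takes each value at most twice. A change of variables gives $\int G(\zeta(z,\tau))^2J(z,\tau)\dd z\le2^d\|G\|_2^2$. Minkowski's inequality yields the bound on $G^*$.

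The function $e^{\ii x\cdot\zeta}\Phi(\zeta)$ is entire and bounded for $\operatorname{Im}\zeta\ge0$, because $y\ge-x$ on $D-x$. We apply \eqref{eq:jensen} to its composition with $\zeta(z,\cdot)$. By \eqref{eq:zeta},
\[
\log|\Phi(\zeta^*(z))|\le d+\int\log\big(p+G(\zeta(z,\tau))\big)\dd P-q\int L(\zeta(z,\tau))\dd P .
\]
The last integral is at least $I_x(z)/(2\pi)$, by \eqref{eq:zeta} and the monotonicity of $L\ge0$. For the other one we use
\[
p+G\le\max\{1,J^{-1/2}\}\,(p+J^{1/2}G).
\]
The integrals $\int\big|\log|\tau+c|\big|\dd P$ are bounded for $0\le c\le1$, so \eqref{eq:dzeta} gives $\int|\log J|\dd P\le C_d$. By concavity of the logarithm, the integral is at most $C_d+\log(p+G^*(z))$.
\end{proof}

The second tool constructs a compactly supported filter with prescribed damping at low frequencies. Its proof is in Appendix~\ref{app}.

\begin{lemma}[Filters]\label{lem:filter}
Let $K\ge1$, $z\ge1$, $0\le\delta\le1/2$, and $p^2=z(1+\delta z)$ with $p>0$. Let $a\colon[0,\infty)\to[0,Kp]$ be non-increasing with $a=0$ on $[2z,\infty)$ and $\int a\le Kp^2$. Then there is a finite measure on $[-\delta/d,1/(4d)]$ whose Fourier transform $\phi$ satisfies, for all real $\xi$,
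\[
|\phi(\xi)|\le\min\{1,2e^{-a(|\xi|)}\}\qquad\text{and}\qquad|1-\phi(\xi)|\le C(d,K)\frac z{|\xi|} .
\]
\end{lemma}

\section{Bounds for the Christoffel function}\label{sec:christoffel}

We start with a dual description of $N_\lambda$. A finite measure $u$ on $D$ defines a functional on $H$ of norm $(2\pi)^{-d/2}\|w\hat u\|_2$. The functional $(g,\lambda g)\mapsto g(x)$, on a subspace of $L_2\oplus H$, has squared norm $N_\lambda(x)$. Its bounded extensions to $L_2\oplus H$ are
\[
(u,v)\mapsto\int_Dku\dd y+\lambda^{-1}\Big(v(x)-\int_Dkv\dd y\Big),\qquad k\in L_2,
\]
and one of them has the same norm. After shifting $k$ by $x$, we obtain
\begin{equation}\label{eq:dual}
(2\pi)^dN_\lambda(x)=\min_{k\in L_2(D-x)}\int_{\R^d}\Big(|\hat k|^2+\frac{w^2}{\lambda^2}|1-\hat k|^2\Big)\dd\xi .
\end{equation}

The path $\gamma(t)$ is non-decreasing in $t$, $z$, and $\delta$, and $\gamma(t)\le z$. Hence $I_x(z)$ is non-increasing in $z$, we have $I_x(z)\ge L(z)$, and $\Gamma_\lambda(x)\subset\Gamma_\lambda(0)$. Also, $\Gamma_\lambda(x)$ is a lower set: with $z$ it contains all $0<z'\le z$.

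\begin{lemma}\label{lem:scale}
If $z\in\Gamma_\lambda(x)$ and $A\ge1$, then $L(z/A)>0$ or $I_x(z/A)>A$.
\end{lemma}

\begin{proof}
Suppose $L(z/A)=0$. Then $L(z)=0$, so $I_x(z)>1$. Let $\gamma$ be the path of $z$. For $t\ge1/A$ we have $\gamma(t)\ge z/A$ and thus $L(\gamma(t))=0$. The path of $z/A$ at time $t$ is at most $\gamma(t/A)$. Therefore
\[
I_x(z/A)\ge A\int_0^{1/A}L(\gamma(t))\dd t=A\,I_x(z)>A.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The integrand in \eqref{eq:dual} is at least $\frac12\min\{1,w^2/\lambda^2\}$. Hence $m_\lambda+T_\lambda\le C_dN_\lambda(x)$.

Let $k$ be the minimizer and $G=|\hat k|+(w/\lambda)|1-\hat k|$, so that $\|G\|_2^2\le C_dN_\lambda(x)$. We have $|\hat k|\le G$ and $|1-\hat k|\le(1+G)e^{-L}$. Applying Lemma~\ref{lem:disc} to $\hat k$ and to $1-\hat k$, whose sum is one, gives
\[
1\le C_dG^*(z)+C_d(1+G^*(z))e^{-I_x(z)/(2\pi)} .
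\]
Choose $A\ge1$ with $C_de^{-A/(2\pi)}\le1/2$. Then $G^*\ge c_d>0$ on $\{I_x>A\}$, and so $|\{I_x>A\}|\le c_d^{-2}2^d\|G\|_2^2$. By Lemma~\ref{lem:scale},
\[
|\Gamma_\lambda(x)|\le A^d\big(m_\lambda+|\{I_x>A\}|\big)\le C_d'N_\lambda(x).\qedhere
\]
\end{proof}

In particular, $|\Gamma_\lambda(x)|$ is finite. For the upper bound we cannot factorize $w$. Instead we build one filter for each frequency outside $\Gamma_\lambda(x)$ and glue these filters together.

\begin{lemma}\label{lem:product}
Assume \eqref{eq:lip}. Let $z\in(0,\infty)^d\setminus\Gamma_\lambda(x)$ and $U=\{j:z_j>1\}$. There is a finite measure on $\prod_j[-x_j/d,1/(4d)]$ whose Fourier transform $\Phi_z$ satisfies
\[
|\Phi_z|\le\min\{1,Ce^{-L}\}\qquad\text{and}\qquad|1-\Phi_z(\xi)|\le C\sum_{j\in U}\frac{z_j}{|\xi_j|}.
\]
\end{lemma}

\begin{proof}
Put $\ell(t)=L(\gamma(t))$ on $[0,1]$ and $\ell=0$ afterwards. This function is non-increasing with $\int\ell\le1$, so $\ell(t)\le1/t$. With $p_j^2=z_j(1+x_jz_j)$ we have $\gamma_j(t)=\min\{z_j,tp_j^2\}$. For $j\in U$ define
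\[
a_j(u)=\ell\big(\max\{u,p_j\}/p_j^2\big)\mathbf 1_{\{u<z_j\}}+\kappa p_j\mathbf 1_{\{u<p_j\}} .
\]
Since $p_j\le2z_j$, this function satisfies the assumptions of Lemma~\ref{lem:filter} with $K=1+\kappa$. Let $\phi_j$ be the resulting filter and $\Phi_z(\xi)=\prod_{j\in U}\phi_j(\xi_j)$. All claims follow once we show
\begin{equation}\label{eq:Lsum}
L(\xi)\le\kappa+\sum_{j\in U}a_j(|\xi_j|).
\end{equation}
Set $\xi_j'=\max\{|\xi_j|,p_j\}$ for $j\in U$ and $\xi_j'=\max\{|\xi_j|,1\}$ otherwise. By \eqref{eq:lip},
\[
L(\xi)\le L(\xi')+\kappa+\kappa\sum_{j\in U}p_j\mathbf 1_{\{|\xi_j|<p_j\}} .
\]
If $\xi'\ge z$, then $L(\xi')=0$. Otherwise consider the indices with $\xi_j'<z_j$, which all lie in $U$, and pick one for which $t=\xi_j'/p_j^2$ is smallest. Then $t<1$ and $\xi'\ge\gamma(t)$. Hence $L(\xi')\le\ell(t)$, which is the first summand of $a_j(|\xi_j|)$. This proves \eqref{eq:Lsum}.
\end{proof}

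For gluing we use a one-sided dyadic decomposition, as in \cite{Rychkov}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We construct $k\in L_2(D-x)$ with
\begin{equation}\label{eq:goal}
\|\hat k\|_2^2\le C|\Gamma_\lambda(x)|\qquad\text{and}\qquad|1-\hat k|\le Ce^{-L}.
\end{equation}
This suffices by \eqref{eq:dual}, since
\[
\int\frac{w^2}{\lambda^2}e^{-2L}\dd\xi=2^dm_\lambda+T_\lambda\le2^d|\Gamma_\lambda(x)|+T_\lambda .
\]
If $L(0)=0$, take $k=0$. Otherwise $\Gamma_\lambda(x)$ contains all small $z$, because $L$ is continuous.

\textbf{Step 1: decomposition.} Take $\varphi\in C_c^\infty(0,1/4)$ with integral one and vanishing moments of orders $1,\dots,d+1$. For $u\in\R$ and $r=2,4,8,\dots$ put
\begin{align*}
\Delta_1(u)&=\hat\varphi(u),&\omega_1(u)&=\min\{1,1/|u|\},\\
\Delta_r(u)&=\hat\varphi(u/r)-\hat\varphi(2u/r),&\omega_r(u)&=\min\{|u|/r,\,r/|u|\}.
\end{align*}
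For a vector $r\in\{1,2,4,\dots\}^d$, let $\Delta_r$ and $\omega_r$ denote the tensor products. Each $\Delta_r$ is the Fourier transform of a smooth function supported in $[0,1/4]^d$, and
\begin{equation}\label{eq:LP}
\sum_r\Delta_r=1,\quad|\Delta_r|\le C\omega_r^{d+2},\quad\sum_r\omega_r^2\le C,\quad\int\omega_r^2\dd\xi\le C\prod_jr_j .
\end{equation}

\textbf{Step 2: definition of $k$.} Let $\theta_r$ be the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta r\in\Gamma_\lambda(x)$. If $\theta_r=1$, put $Q_r=1$. Otherwise $z=2\theta_rr$ lies outside $\Gamma_\lambda(x)$, and we put $Q_r=(1-\Phi_z)^d$ with $\Phi_z$ from Lemma~\ref{lem:product}. In the second case $z\le r$. So $j\in U$ implies $r_j\ge2$, and therefore $z_j/|\xi_j|\le2\theta_r/\omega_r(\xi)$. In both cases we obtain
\begin{equation}\label{eq:Q}
|\Delta_rQ_r|\le C\theta_r^d\omega_r^2\qquad\text{and}\qquad|1-Q_r|\le Ce^{-L}.
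\end{equation}
Define $\hat k=\sum_r\Delta_rQ_r$. Each summand is the Fourier transform of an $L_2$-function supported in $\prod_j[-x_j,1/2]\subset D-x$.

\textbf{Step 3: estimates.} By the Cauchy--Schwarz inequality, \eqref{eq:LP}, and \eqref{eq:Q},
\[
\Big\|\sum_r|\Delta_rQ_r|\Big\|_2^2\le C\sum_r\theta_r^{2d}\prod_jr_j .
\]
Fix $\theta$. The boxes $\theta\prod_j(r_j/2,r_j]$ with $\theta_r=\theta$ are disjoint and lie in the lower set $\Gamma_\lambda(x)$. Hence
\[
\sum_{r:\,\theta_r=\theta}\ \prod_jr_j\le(2/\theta)^d|\Gamma_\lambda(x)| .
\]
Summing over $\theta$ proves the first bound in \eqref{eq:goal}. It also shows that the series converges in $L_2$, so $k$ is supported in $D-x$. The second bound follows from $1-\hat k=\sum_r\Delta_r(1-Q_r)$, \eqref{eq:LP}, and \eqref{eq:Q}.
\end{proof}

\section{Error bounds for least squares and other methods}\label{sec:errors}

We first give an approximation space for which the tail $T_\lambda$ does not appear.

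\begin{lemma}\label{lem:space}
Under the assumptions of Theorem~\ref{thm:main} there is a finite-dimensional space $V$ with $N(V,x)\le C|\Gamma_\lambda(x)|$ for all $x\in D$ and
\[
e(F|_D,V)\le\sqrt2\,(2\pi)^{-d/2}\|e^{-L}\hat F\|_2\qquad\text{for all }F\in L_2(\R^d).
\]
In particular, $e(g,V)\le\sqrt2\,\lambda\|g\|_H$ for $g\in H$.
\end{lemma}

\begin{proof}
The weight $w\mathbf 1_{\{w>\lambda\}}$ is monotone, has the same $L$, and has no tail. Let $V$ be its space from \eqref{eq:eig}. The first claim follows from Theorem~\ref{thm:main}. Split $F=F_1+F_2$ with $\hat F_1=\hat F\mathbf 1_{\{w>\lambda\}}$. By \eqref{eq:eig} for $F_1$ and Plancherel's identity for $F_2$, we have $e(F_l|_D,V)\le(2\pi)^{-d/2}\|e^{-L}\hat F_l\|_2$ for $l=1,2$. Adding gives the second claim. The last one follows from $we^{-L}\le\lambda$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:samples}]
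This is the standard argument of \cite{CDL13,CM17}. Let $V$ be as in Lemma~\ref{lem:space}, with an orthonormal basis $\eta=(\eta_k)_{k<m}$. Every $f\in\mathcal F_\lambda$ has $e(f,V)\le(1+\sqrt2)\lambda$. If $m=0$, no samples are needed. Otherwise put $K=\|\beta N(V,\cdot)\|_\infty$. Then
\[
1\le m\le K\le CK_\beta(\lambda)\qquad\text{and}\qquad m\le C|\Gamma_\lambda(0)| .
\]
We take $n=\lceil10K(\log m+3)\rceil$, which is at most $CK_\beta(\lambda)\log\Lambda$.

Let $\tilde f\in V$ minimize $\sum_i\beta(x^i)|f(x^i)-\tilde f(x^i)|^2$, and let $v$ be the orthogonal projection of $f$ onto $V$. Under \eqref{eq:cond} with $t=3$, the matrix $M=\frac1n\sum_i\beta(x^i)\overline{\eta(x^i)}\eta(x^i)^{\mathsf T}$ has smallest eigenvalue at least $1/2$ with probability at least $1-e^{-3}$, cf.\ \cite[Section~3]{Bartel}. On this event, $\tilde f-v$ has coefficient vector $M^{-1}b$, where
\[
b=\frac1n\sum_i\beta(x^i)(f-v)(x^i)\overline{\eta(x^i)} .
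\]
The summands are independent and centred, so $\mathbb E\|b\|_2^2\le Ke(f,V)^2/n\le e(f,V)^2/30$. By Markov's inequality, $\|\tilde f-v\|_{L_2}\le e(f,V)$ with probability at least $1-e^{-3}-2/15>3/4$. In that case $\|f-\tilde f\|_{L_2}\le\sqrt2\,e(f,V)\le4\lambda$.
\end{proof}

Independent centred noise $\varepsilon_i$ of variance at most $\sigma^2$ only adds $\sigma^2n^{-1}\int_D\beta N(V,\cdot)\dd x$ to $\mathbb E\|b\|_2^2$.

For the lower bound we show that each frequency with large $I_x(z)$ produces a smooth function concentrated on the dual box around $x$.

\begin{lemma}\label{lem:bump}
There is $A=A(d)\ge1$ with the following property. Let $w$ be a monotone weight, $x\in D$, and $z\in[1,\infty)^d$ with $I_x(z)\ge A$. Put $E=\{y\in D:|y_j-x_j|\le A/z_j\text{ for all }j\}$. Then there is $g\in H$ with
\[
\|g\|_{L_2}=1,\qquad\lambda\|g\|_H\le\tfrac1{10},\qquad\|g\|_{L_2(D\setminus E)}\le\tfrac1{10}.
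\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $d$. Fix a non-negative $\chi\in C_c^\infty(1/2,1)$ with integral one. Let $Z=\prod_jz_j$ and $\psi(y)=\prod_j\psi_j(y_j)$, where
\[
\psi_j(y_j)=\int\chi(v)\exp\big(\ii\zeta_j^*(z_jv)(y_j-x_j)\big)\dd v .
\]

\textbf{Step 1: $\psi$ is concentrated on $E$.} For $y_j\ge0$ the exponential has modulus at most $e$, by \eqref{eq:zeta}. Thus $\psi_j(x_j)=1$ and $|\psi_j'|\le ez_j$. So $|\psi_j|\ge1/2$ on $[x_j,x_j+1/(2ez_j)]\subset[0,1]$. From \eqref{eq:dzeta} with $\tau=\ii$ we get $|(\zeta_j^*)'(u)|\ge1/2$ and $|(\zeta_j^*)''(u)|\le3/u$. One integration by parts then gives $|\psi_j(y_j)|\le C/(1+z_j|y_j-x_j|)$. Consequently,
\begin{equation}\label{eq:psi}
\|\psi\|_{L_2}^2\ge\frac cZ\qquad\text{and}\qquad\|\psi\|_{L_2(D\setminus E)}^2\le\frac C{AZ}.
\end{equation}

\textbf{Step 2: $\psi$ is close to $H$.} For $u\in L_2$ put $\Phi(\zeta)=\int_Du(y)e^{\ii\zeta\cdot(y-x)}\dd y$ and $G=e^L|\Phi|$ on $\R^d$. By Fubini's theorem,
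\[
\int_Du\psi\dd y=\frac1Z\int\Phi(\zeta^*(z'))\prod_j\chi(z_j'/z_j)\dd z' .
\]
In this integral $z'\le z$, so $I_x(z')\ge A$. Lemma~\ref{lem:disc} with $p=0$, $q=1$ and the Cauchy--Schwarz inequality give
\[
\Big|\int_Du\psi\dd y\Big|\le\frac{Ce^{-A/(2\pi)}}{\sqrt Z}\|G\|_2\le\frac{Ce^{-A/(2\pi)}}{\sqrt Z}\Big(\|u\|_{L_2}^2+\frac{\|w\hat u\|_2^2}{(2\pi)^d\lambda^2}\Big)^{1/2}.
\]
By the Hahn--Banach and Riesz theorems there are $h\in L_2$ and $a\in L_2(\R^d)$, both of norm at most $Ce^{-A/(2\pi)}Z^{-1/2}$, such that
\[
\int_Du\psi\dd y=\int_Duh\dd y+\frac{(2\pi)^{-d/2}}{\lambda}\int w\hat ua\dd\xi\qquad\text{for all }u\in L_2 .
\]
This means $\psi=h+g_0$ with $g_0\in H$ and $\lambda\|g_0\|_H\le\|a\|_2$. In view of \eqref{eq:psi}, the function $g=g_0/\|g_0\|_{L_2}$ has the stated properties once $A$ is large enough.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:samples}]
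Consider an admissible algorithm with $n$ samples, and fix $x$ with $\beta(x)>0$.

\textbf{Step 1: one box.} Let $z$, $E$, and $g$ be as in Lemma~\ref{lem:bump}. The function
\[
f=10\lambda g\mathbf 1_E=10\lambda g-10\lambda g\mathbf 1_{D\setminus E}
\]
belongs to $\mathcal F_\lambda$ and has norm at least $9\lambda$. If no sample lies in $E$, then $f$ and $0$ give the same data, and the algorithm fails for at least one of them. So this event has probability at most $1/2$, which forces $n\varrho_S(E)\ge1/2$. With \eqref{eq:A1} we conclude that
\begin{equation}\label{eq:box}
\prod_jz_j\le Y:=\frac{2(2A)^dC_\beta n}{\beta(x)}\qquad\text{whenever }z\in[1,\infty)^d\text{ and }I_x(z)\ge A .
\end{equation}

\textbf{Step 2: from boxes to volume.} Put $A'=A+\kappa$ and $B=e^{A'}$. Let $z\in\Gamma_{B\lambda}(x)$. We apply Lemma~\ref{lem:scale} at the level $B\lambda$, with $A'$ in place of $A$. In both of its cases $I_x(z/A')>A'$ at the level $\lambda$; in the first case this follows from $I_x(z/A')\ge L(z/A')>\log B$.

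Now replace each $z_j/A'$ by $\max\{1,z_j/A'\}$. This moves the path by at most one in each coordinate, so $I_x$ drops by at most $\kappa$. By \eqref{eq:box}, $\prod_j\max\{1,z_j/A'\}\le Y$. For $Y\ge1$, the set of all such $z$ has volume at most $CY\log^{d-1}(eY)$. Thus, if $\Gamma_{B\lambda}(x)$ is not empty,
\[
|\Gamma_{B\lambda}(x)|\le CY\log^{d-1}(eY).
\]
Also $|\Gamma_{B\lambda}(x)|\le\Lambda$. Distinguishing $Y\le\Lambda$ and $Y>\Lambda$, we get $Y\ge c|\Gamma_{B\lambda}(x)|/\log^{d-1}\Lambda$. Taking the supremum over $x$ completes the proof.
\end{proof}

\section{Application on the unit cube}\label{sec:appl}

\subsection{Uniform and Chebyshev points}

\begin{corollary}\label{cor:extreme}
Under the assumptions of Theorem~\ref{thm:main}, formula \eqref{eq:corner} holds and
\[
m_\lambda\le|\Gamma_\lambda(x)|\le Cm_\lambda\prod_j\delta_j^{-1/2}.
\]
Hence $\int_DN_\lambda\dd x\asymp m_\lambda+T_\lambda$. Every source has $K_\beta(\lambda)\ge m_\lambda$, and the Chebyshev source $\beta(x)=\prod_j\pi\sqrt{x_j(1-x_j)}$ has $K_\beta(\lambda)\le Cm_\lambda$.
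\end{corollary}

\begin{proof}
For $r>R(\theta)$ we have $I_0(r\theta)=r^{-1}\int_0^\infty L(u\theta)\dd u$. Polar coordinates give \eqref{eq:corner}.

Let $o$ be the centre of the cube. There $\int_0^1(z_j-\gamma_j(t))\dd t=z_j/(2+z_j)\le1$, so \eqref{eq:lip} gives $I_o(z)\le L(z)+\kappa d$. Lemma~\ref{lem:scale} with $A=1+\kappa d$ shows that $L(z/A)>0$ for all $z\in\Gamma_\lambda(o)$. Thus $|\Gamma_\lambda(o)|\le A^dm_\lambda$.

For an interior point $x$ put $z_j'=\sqrt{2\delta_j}\,z_j$. Then $z_j'\le z_j$ and $z_j'(1+z_j'/2)\le z_j(1+\delta_jz_j)$. So the path of $z'$ at $o$ lies below the path of $z$ at $x$, and $z\in\Gamma_\lambda(x)$ implies $z'\in\Gamma_\lambda(o)$. This proves the upper bound, and the lower bound holds by definition. The remaining claims follow from Theorem~\ref{thm:main} and $\sup\beta\ge1$.
\end{proof}

\subsection{Sobolev spaces with dominating mixed smoothness}

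For $s\ge1$ let $w(\xi)=\prod_j(1+|\xi_j|/s)^{-s}$. Then $H$ is $H^s_{\mathrm{mix}}(D)$ with an equivalent norm, and \eqref{eq:lip} holds with $\kappa=d$ for every $s$.

\begin{corollary}
Let $Y=\lambda^{-1/s}\ge4^d$. With constants depending only on $d$,
\[
\int_DN_\lambda\dd x\asymp m_\lambda\asymp s^dY\log^{d-1}Y\qquad\text{and}\qquad\sup_{x\in D}N_\lambda(x)\asymp|\Gamma_\lambda(0)|\asymp s^dm_\lambda .
\]
\end{corollary}

\begin{proof}
The set $\{z>0:\prod_j(1+z_j/s)<v\}$ has volume $\frac{s^d}{(d-1)!}\int_1^v\log^{d-1}u\dd u$. This gives the order of $m_\lambda$, and
\[
T_\lambda\le Cs^d\int_Y^\infty(Y/u)^2\log^{d-1}u\dd u\le Cm_\lambda .
\]
On a ray with $R=R(\theta)$, integration by parts gives
\[
\int_0^RL(r\theta)\dd r=s\int_0^R\sum_j\frac{r\theta_j}{s+r\theta_j}\dd r .
\]
The sum is at most $d$. Since $Y\ge4^d$, some $j$ has $R\theta_j\ge3s$, so the sum is at least $1/2$ for $r\ge R/2$. The integral therefore lies between $sR/4$ and $dsR$. Now use \eqref{eq:corner} and $m_\lambda=\frac1d\int R(\theta)^d\dd\theta$.
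\end{proof}

\subsection{Gevrey and analytic functions}

Let $w(\xi)=\exp(-(1+\|\xi\|_2)^\alpha)$ with $0<\alpha\le1$, so that $\kappa=\sqrt d$ is admissible. Let the source density be proportional to $\prod_j\delta_j^{-\vartheta}$ with $0\le\vartheta<1$.

\begin{corollary}
Put $\ell=\log(1/\lambda)$ and $R=\ell^{1/\alpha}$. For small $\lambda$, and with constants depending on $d$, $\alpha$, and $\vartheta$, we have $m_\lambda\asymp R^d$,
\[
N_\lambda(x)\asymp\prod_j\Big(R+\min\Big\{\ell R,\sqrt{\ell R/\delta_j}\Big\}\Big),
\qquad
K_\beta(\lambda)\asymp m_\lambda^{\max\{1,\,(1+\alpha)(1-\vartheta)\}} .
\]
The sample complexity $n_\beta(\lambda)$ has the order of $K_\beta(\lambda)$ up to powers of $\log m_\lambda$.
\end{corollary}

\begin{proof}
On the positive orthant, $\frac\ell2\mathbf 1_{[0,cR)^d}\le L\le\ell\,\mathbf 1_{[0,R)^d}$, and the set $\Gamma_\lambda(x)$ grows with $L$. For the profile $\ell\,\mathbf 1_{[0,R)^d}$ with $\ell>1$, the definition gives a box with sides $\max\{R,u_j\}$, where $u_j(1+\delta_ju_j)=\ell R$. Thus $u_j\asymp\min\{\ell R,\sqrt{\ell R/\delta_j}\}$. The lower profile gives a comparable box, and $T_\lambda\le CR^d$. This proves the formula for $N_\lambda$.

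Since $\ell\le R$, the supremum of $\delta_j^\vartheta$ times the $j$th factor has the order $R+(\ell R)^{1-\vartheta}$. Inserting $\ell R=R^{1+\alpha}$ gives $K_\beta$. The last claim is Theorem~\ref{thm:samples}.
\end{proof}

The optimal order $K_\beta\asymp m_\lambda$ is thus reached exactly for $\vartheta\ge\alpha/(1+\alpha)$. For $\alpha=d=1$ and $\vartheta\le1/2$, the exponent $2(1-\vartheta)$ agrees with the one found in \cite{APS19} for deterministic nodes.

\subsection{All Sobolev spaces on the unit interval}

Let $d=1$ and $\|f\|_{H^s}^2=\|f\|_{L_2}^2+\|f^{(s)}\|_{L_2}^2$ for integers $s\ge1$, as in \cite{Bartel}. Each basis in that paper is adapted to one order $s$. We ask how well a single sequence of spaces can serve all orders while its Christoffel function grows only linearly.

\begin{theorem}
Let $0<\mu_1\le\mu_2\le\cdots$ and $M_s=\mu_1\cdots\mu_s$. There are finite-dimensional spaces $W_m\subset L_2$, not required to be nested, with $N(W_m)=\mathcal O(m)$ and
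\begin{equation}\label{eq:DC}
\limsup_{m\to\infty}\ m^s\sup_{\|f\|_{H^s}\le1}e(f,W_m)\le M_s\qquad\text{for all }s\ge1
\end{equation}
if and only if $\sum_s1/\mu_s<\infty$.
\end{theorem}

This is the Denjoy--Carleman condition for non-quasianalyticity. For example, $M_s=C^ss!$ is impossible for every $C$, whereas $\mu_s=s\log^2(s+1)$ is possible.

\begin{proof}
\textbf{Sufficiency.} Take $\lambda=1$ and $w=e^L\mathbf 1_{\{L>0\}}$ with
\[
L(\xi)=\sum_{s\le\sqrt m}\log_+\frac m{\mu_s(|\xi|+\sqrt m)} .
\]
Then \eqref{eq:lip} holds with $\kappa=1$, and \eqref{eq:corner} gives $|\Gamma_1(0)|\le m\sum_s1/\mu_s$. So the space $V$ of Lemma~\ref{lem:space} has $N(V)=\mathcal O(m)$.

Fix $s$ and let $m\ge(2s+1)^2$. For $|\xi|\ge\sqrt m$ we have $e^{-L}\le M_s(2|\xi|/m)^s$. For $|\xi|\le\sqrt m$ we have $e^{-L}\le M_{2s+1}(2/\sqrt m)^{2s+1}=o(m^{-s})$.

Let $\|f\|_{H^s}\le1$. Extend $f$ beyond each endpoint by its Taylor polynomial of degree $s-1$ times a smooth cutoff dilated to width $b\ge1$. Outside $[0,1]$, the $s$th derivative of the extension $F$ has norm at most $C_sb^{-1/2}$. For a suitable $b=b(s)$ we thus have $\|F^{(s)}\|_2\le2$ and $\|F\|_2\le C_s'$. Lemma~\ref{lem:space} gives, uniformly in $f$,
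\[
e(f,V)\le2\sqrt2\,M_s(2/m)^s+o(m^{-s})\le M_s(6/m)^s+o(m^{-s}).
\]
We let $W_m$ be the space $V$ for the parameter $6m$.

\textbf{Necessity.} Suppose that \eqref{eq:DC} holds and that the series diverges. With $A$ from Lemma~\ref{lem:bump}, fix $s_0$ such that $\Sigma=\sum_{s\le s_0}1/\mu_s\ge2A/\mu_1$. Take $\lambda=1$ and $w=e^L\mathbf 1_{\{L>0\}}$ with
\[
L(\xi)=\sum_{s\le s_0}\log_+\frac m{2\mu_s(1+|\xi|)} .
\]
Wherever $w>0$, it equals $(m/2)^s/(M_s(1+|\xi|)^s)$ for some $1\le s\le s_0$. Splitting the frequencies accordingly, we write each $g\in H$ as $\sum_{s\le s_0}g_s$ with $\|g_s\|_{H^s}\le(m/2)^sM_s^{-1}\|g\|_H$. For large $m$, \eqref{eq:DC} therefore gives
\[
e(g,W_m)\le\sum_{s\le s_0}2\cdot2^{-s}\|g\|_H\le2\|g\|_H .
\]
For large $m$ we also have $\int_0^\infty L\dd\xi\ge m\Sigma/4$ and $z:=m\Sigma/(4A)\ge1$. Since $L$ vanishes beyond $m/(2\mu_1)\le z$, we get $I_0(z)\ge A$.

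Take $g$ and $E\subset[0,A/z]$ from Lemma~\ref{lem:bump}, and let $v$ be the projection of $g$ onto $W_m$. Then $\|v\|_{L_2}\le1$ and $\|v\|_{L_2(E)}\ge\frac9{10}-\frac2{10}$. Since $|v|^2\le N(W_m)$, we obtain
\[
N(W_m)\ge\frac{0.49\,z}{A}\ge\frac{m\Sigma}{9A^2}
\]
for large $m$. As $\Sigma$ can be arbitrarily large, $N(W_m)/m\to\infty$.
\end{proof}

\appendix
\section{Calculations for the filters}\label{app}

The ingredients are classical: an outer function prescribes the modulus, and powers of the sinc function restrict the support, cf.\ \cite{Koosis}. In addition, we use the room $\delta$ on the negative half-axis to undo the phase of the outer function.

For an integer $n\ge2$ and $h>0$, let $\nu_{n,h}$ be the probability density proportional to $(\sin u/u)^{2n}$, where $u=h\eta/(2n)$. Its Fourier transform is supported in $[-h,h]$. We have $\int(\sin u/u)^{2n}\dd u\ge2\cdot4^{-n}$. Bounding the integrand by $u^{-2n}$ for $|u|>6$, we find
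\begin{equation}\label{eq:nu}
\int_{|\eta|>12n/h}\nu_{n,h}\dd\eta\le e^{-n}\qquad\text{and}\qquad\int|\eta|\,\nu_{n,h}\dd\eta\le\frac{14n}h .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Constants depend only on $d$ and $K$. Note that $1\le p\le2z$. Put $h=1/(4d)$, $n=\lceil Kp\rceil+1$, and $r=12n/h\le Cp$. We say that a function has \emph{spectrum} in a set if it is the Fourier transform of an $L_2$-function supported there.

\textbf{Step 1: the modulus.} Let $b(\xi)=a(\max\{|\xi|-r,0\})$. This function is bounded, vanishes for $|\xi|\ge Z:=2z+r$, and has $\int b\le Cp^2$. Moreover $z\le Z\le Cz$. The outer function
\[
\phi_0(\zeta)=\exp\Big(\frac\ii\pi\int_\R\frac{b(\eta)}{\eta-\zeta}\dd\eta\Big)
\]
is bounded by one in the upper half-plane and has boundary modulus $e^{-b}$ almost everywhere. For real $|\xi|\ge2Z$,
\begin{equation}\label{eq:phase}
|\phi_0(\xi)|=1,\qquad|1-\phi_0(\xi)|\le\frac{Cp^2}{|\xi|},\qquad|\phi_0'(\xi)|\le\frac{Cp^2}{\xi^2}.
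\end{equation}
Since $1-\phi_0$ is bounded and $\mathcal O(1/|\zeta|)$ at infinity, it lies in the Hardy space. By the Paley--Wiener theorem it has spectrum in $[0,\infty)$.

\textbf{Step 2: the phase.} We construct $\phi_1$ such that $1-\phi_1$ has spectrum in $[-\delta/d,\infty)$ and
\begin{equation}\label{eq:phi1}
|\phi_1|\le e^{-b}\ \text{ a.e.},\qquad|1-\phi_1(\xi)|\le Cz/|\xi| .
\end{equation}
The last bound is automatic for $|\xi|\le4Z$. If $\delta z\le1$, then $p^2\le2z$, and $\phi_1=\phi_0$ works by \eqref{eq:phase}.

If $\delta z>1$, put $\psi=\overline{\phi_0}*\nu_{2,\delta/d}$ and $\phi_1=\phi_0\psi$. Then $|\psi|\le1$, and $1-\psi$ has spectrum in $[-\delta/d,0]$. The identity
\[
1-\phi_1=(1-\phi_0)+(1-\psi)-(1-\phi_0)(1-\psi)
\]
shows that $1-\phi_1$ has the required spectrum. Let $|\xi|\ge4Z$. We use \eqref{eq:phase} for $|\eta|\le|\xi|/2$ and the bound $2\le4|\eta|/|\xi|$ otherwise. Together with \eqref{eq:nu}, this gives
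\[
|1-\phi_1(\xi)|\le\int|\phi_0(\xi)-\phi_0(\xi-\eta)|\,\nu_{2,\delta/d}(\eta)\dd\eta\le\frac C\delta\Big(\frac{p^2}{\xi^2}+\frac1{|\xi|}\Big).
\]
Since $p^2\le2\delta z^2$ and $1/\delta<z\le|\xi|$, the right side is at most $Cz/|\xi|$.

\textbf{Step 3: the support.} Let $\phi=\phi_1*\nu_{n,h}$. Then $|\phi|\le1$, and $1-\phi$ has spectrum in $[-\delta/d,h]$. So $\phi$ is the Fourier transform of a finite measure on this interval. For $|\eta|\le r$ we have $b(\xi-\eta)\ge a(|\xi|)$. By \eqref{eq:nu}, \eqref{eq:phi1}, and $a\le Kp\le n$,
\[
|\phi(\xi)|\le e^{-a(|\xi|)}+e^{-n}\le2e^{-a(|\xi|)} .
\]
Finally, splitting the convolution at $|\eta|=|\xi|/2$ gives $|1-\phi(\xi)|\le C(z+r)/|\xi|\le Cz/|\xi|$.
\end{proof}

\end{document}
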